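# On the Mean-Field Throughput of Batch-Processing Systems with Many Job Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a closed system in which $n$ clients submit jobs of $r$ types to $m\approx\alpha n$ servers under preemptive priority. Type $i$ is served in batches of size $k_i$ at rate $\mu_i$; all times are exponential and batching is instantaneous. Kar et al. found the asymptotic throughput for $r\le2$. We extend their theorem to any number of types and any batch sizes, provided that $k_2\mu_2\ge\dots\ge k_r\mu_r$. The top-priority type is unrestricted. Under this condition the mean-field model is globally exponentially stable, and the throughput formula has error $O(1)$, except at critical load, where the error has exact order $\sqrt n$.

The condition is sharp: whenever it fails, the remaining parameters can be chosen so that the mean-field model has a periodic solution with lower throughput. This disproves a previously stated global attraction theorem for equal batch sizes. In a three-type example, the stationary throughput itself misses the formula by an amount of order $n$. We also prove that, for two types with a common batch size, preemptive and non-preemptive priority give the same asymptotic throughput.

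## 1 Introduction

Serving jobs in batches spreads a fixed overhead over many jobs, but large batches can leave servers without work. Choosing a batch size therefore requires a reliable prediction of the throughput. Kar, Rehrmann, Mukhopadhyay, Alt, Ciucu, Koeppl, Binnig and Rizk [1] obtained one for a closed model of a database, in which each client waits for an answer before submitting its next query.

Their main results [1, Theorems 4.1 and 5.1] concern one job type, and two job types under preemptive priority. They state that the scaled system converges to an ordinary differential equation (ODE), that the ODE has a globally attractive fixed point, and that the stationary distributions concentrate at this point. No rate in $n$ is given. For more types, Appendix A.3 of [1] states global attraction when all batch sizes are equal, and does not treat unequal sizes.

We show that the answer for many types depends on the *job rates* $c_i=k_i\mu_i$, where $c_i$ is the number of type-$i$ jobs that a busy server completes per unit time. The relevant condition is
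$$c_2\ge c_3\ge\dots\ge c_r. \tag{1}$$
It is vacuous for $r\le2$, and it can always be met by ranking the types below the first one suitably. Our contributions are as follows.

- Under (1), the fixed point is globally exponentially stable and the stationary mean-square error is $O(1/n)$. The throughput error is $O(1)$ off critical load and of exact order $\sqrt n$ at critical load (Theorem 4.1). This contains and strengthens both main theorems of [1].
- If (1) fails, then for some submission rates, server capacity and type-1 service rate, the ODE has a periodic solution. For three types with equal batch sizes, even the stationary throughput formula can fail (Theorem 5.1). In particular, the theorem in Appendix A.3 of [1] is false as stated.
- For two types with a common batch size, non-preemptive priority has the same limit as preemptive priority (Theorem A.1). This is the setting of the database prototype in [1], where the equivalence was observed by simulation.

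The ODE is piecewise affine, and the difficulty is that a solution may move between the pieces forever. Under (1) we exclude this by an energy inequality that holds across all pieces. When (1) fails, switching between the pieces can supply energy and sustain an oscillation.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the main theorem, Section 5 shows that its condition is sharp, and Section 6 concludes. The Appendix proves two lemmas and the non-preemptive result.

## 2 Related Work

The closest work is [1], from which we take the model and the flow-balance bound on the throughput.

In the mean-field literature, finite-horizon convergence goes back to Kurtz [2]. Benaïm and Le Boudec [3] explain why a unique fixed point does not by itself determine the stationary regime. Ying [4] derives $O(1/n)$ mean-square bounds from stability of a sufficiently smooth ODE. Our passage from stability to error bounds follows the same principle, with a direct argument because our drift is not smooth. Van Houdt [5] proves global attraction for a class of models by monotonicity.

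For open many-server queues with priorities and abandonment, convergence to equilibrium is studied in [6, 7]. There the arrival rates do not depend on the state. In our model, low-priority completions generate high-priority arrivals, so one cannot argue by induction on the priority level. For closed product-form networks, fluid convergence is proved in [8]. Harrison and Nguyen [9] showed that priorities can make closed networks of single-server stations behave badly. Instability and oscillation in systems with several server pools appear in [10, 11]. Our examples have one server pool and a static priority rule.

The stability proof adapts classical ideas from control theory: storage functions [12], the multipliers of Popov [13] and of Zames and Falb [14], and LaSalle's invariance argument. It compares the service station with an infinite-server system, a device also used for multiclass queues in [15]. The stationary counterexample compares exponential entry and exit probabilities in the manner of Freidlin and Wentzell [16]. We prove all the estimates that we need from these methods.

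## 3 Queueing Model and Optimization Goal

Each active client submits a job at rate $\lambda$ and is then inactive until that job has been served. A job has type $i\in\{1,\dots,r\}$ with probability $p_i>0$. As in the mean-field model of [1], $k_i$ waiting jobs of type $i$ form a batch at once. A batch needs one server for an exponential time of rate $\mu_i=\mu_i(k_i)$. Lower indices have preemptive priority.

Let $N_i$ be the number of type-$i$ jobs present. The numbers of active clients, of type-$i$ batches, and of type-$i$ batches in service are
$$X=n-\sum_iN_i,\qquad B_i=\lfloor N_i/k_i\rfloor,\qquad S_i=\min\Big(B_i,\big(m-\sum_{l<i}B_l\big)^+\Big).$$
Then $N_i$ increases by $1$ at rate $\lambda p_iX$ and decreases by $k_i$ at rate $\mu_iS_i$.

We assume $n>\sum_i(k_i-1)$, so that some client is active whenever no complete batch is present. The system can then be emptied by completing and serving batches one at a time. Every state can be reached from the empty one, so the chain is irreducible.

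Put
$$a_i=\frac{\lambda p_i}{k_i},\qquad \rho_i=\frac{a_i}{\mu_i},\qquad \rho=\sum_i\rho_i,\qquad b=\sum_ik_i\rho_i .$$
The stationary throughput is $\Theta^{(n)}=\lambda\mathbb E X$. Let $U=m-\sum_iS_i$ count the idle servers, and let $W=\sum_i(N_i-k_iS_i)$ count the jobs not in service. Flow balance gives $\mathbb ES_i=\rho_i\mathbb EX$, and hence
$$m=\rho\,\mathbb EX+\mathbb EU,\qquad n=(1+b)\,\mathbb EX+\mathbb EW. \tag{2}$$
Consequently,
$$\overline\Theta^{(n)}-\Theta^{(n)}=\lambda\min\Big(\frac{\mathbb EW}{1+b},\frac{\mathbb EU}{\rho}\Big)\ge0,\qquad\text{where}\quad \overline\Theta^{(n)}=\lambda\min\Big(\frac n{1+b},\frac m\rho\Big). \tag{3}$$

The same balance holds for long-run averages under any non-anticipating scheduling rule, so $\overline\Theta^{(n)}$ bounds the throughput of every such rule. Our goal is to decide when a priority rule attains this bound asymptotically. When it does, the batch sizes can be chosen by maximizing the bound.

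## 4 Mean-Field Model

From now on, $|m-\alpha n|\le1$ for a fixed $\alpha>0$. Constants may depend on all parameters except $n$. The scaled state $z_i^{(n)}=N_i/(nk_i)$ lies in $\Delta=\{z\ge0:\sum_ik_iz_i\le1\}$. For $z\in\Delta$ define
$$x=1-\sum_ik_iz_i,\qquad s_i=\min\Big(z_i,\big(\alpha-\sum_{l<i}z_l\big)^+\Big),\qquad q_i=z_i-s_i .$$
These are the scaled numbers of active clients, batches in service and waiting batches. The mean-field ODE is
$$\dot z_i=f_i(z):=a_ix-\mu_is_i,\qquad 1\le i\le r. \tag{4}$$
The field $f$ is Lipschitz and leaves $\Delta$ forward invariant. We write $\varphi_t$ for its flow.

The drift of $z^{(n)}$ is $f+O(1/n)$, and its martingale part has variance $O(t/n)$. Doob's and Gronwall's inequalities therefore give, for all parameters and uniformly in the initial state,
$$\mathbb E\sup_{t\le T}\big\|z^{(n)}(t)-\varphi_t(z^{(n)}(0))\big\|^2\le C_T/n. \tag{5}$$

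At a fixed point, $s_i=\rho_ix$ for all $i$. Here $x>0$, since $x=0$ would force $z=0$. Thus $s_r>0$, so only type $r$ can wait. We obtain $(1+b)x+k_rq_r=1$, $\rho x\le\alpha$ and $q_r(\alpha-\rho x)=0$. The unique fixed point is therefore
$$x^*=\min\Big(\frac1{1+b},\frac\alpha\rho\Big),\qquad z_i^*=\rho_ix^*+\mathbf 1_{\{i=r\}}\frac{1-(1+b)x^*}{k_r}. \tag{6}$$
For $r\le2$ this is the point found in [1].

**Theorem 4.1.** *Let $r$ and the batch sizes be arbitrary, and assume (1). There are constants $C,\gamma>0$ for which the following hold.*

*(i) If $z^{(n)}(0)\to z\in\Delta$ in probability, then $\sup_{t\ge0}\mathbb E\|z^{(n)}(t)-\varphi_t(z)\|^2\to0$.*

*(ii) For all $z\in\Delta$ and $t\ge0$, $\ \|\varphi_t(z)-z^*\|\le Ce^{-\gamma t}\|z-z^*\|$.*

*(iii) In stationarity, $\mathbb E\|z^{(n)}-z^*\|^2\le C/n$.*

*(iv) If $\alpha(1+b)\ne\rho$, then $0\le\overline\Theta^{(n)}-\Theta^{(n)}\le C$. At the critical load $\alpha(1+b)=\rho$, for all large $n$,*
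$$\sqrt n/C\le\overline\Theta^{(n)}-\Theta^{(n)}\le C\sqrt n .$$

The proof needs some notation. For $\nu>0$ and a bounded function $g$ on $\mathbb R$, let
$$F_\nu g(t)=\int_0^\infty\nu e^{-\nu\tau}g(t-\tau)\,d\tau .$$
This is the only bounded solution of $\dot h=\nu(g-h)$.

Fix a bounded Lipschitz path $(s(t),q(t))_{t\in\mathbb R}$. A *storage function* is a function of $t$ built from the coordinates of the path by finitely many applications of locally Lipschitz maps and filters $F_\nu$. Storage functions are bounded and Lipschitz. If the path tends to the same point as $t\to\pm\infty$, then each storage function has equal limits at $\pm\infty$.

We write $g\succeq\tilde g$ if $g-\tilde g\ge\dot V$ almost everywhere for some storage function $V$. Identities involving derivatives are understood almost everywhere. We use freely that the derivative of a Lipschitz function vanishes almost everywhere on each level set.

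The following lemma is proved in Section A.1.

**Lemma 4.2.** *Let $j\ge2$ and let $y$ be bounded and measurable. Let $\tilde q_1=0$, and let $\tilde q_2,\dots,\tilde q_j$ be nonnegative storage functions. Suppose that $I:=\alpha-\sum_{i\le j}s_i\ge0$ and that*
$$I\tilde q_i=0,\qquad \dot s_i+\dot{\tilde q}_i=a_iy-\mu_is_i\qquad(1\le i\le j).$$
*Then $y\sum_{i=2}^j(\rho_iy-s_i)\succeq0$.*

*Proof of Theorem 4.1.* Call a solution $z:\mathbb R\to\Delta$ of (4) *complete*. Steps 1–3 show that the constant $z^*$ is the only complete solution.

**Step 1: removing the queue of type 1.** For a complete solution, set
$$y=x-\frac{\dot q_1}{a_1}=\frac{\dot s_1+\mu_1s_1}{a_1},\qquad \tilde q_i=q_i-\frac{a_i}{a_1}q_1. \tag{7}$$
Then $\dot s_i+\dot{\tilde q}_i=a_iy-\mu_is_i$ for every $i$. On $\{q_1=0\}$ we have $y=x$ and $\tilde q_i=q_i\ge0$.

On $\{q_1>0\}$ we have $s_1=\alpha$ and $y=\alpha/\rho_1$. For $i\ge2$ we also have $s_i=0$ there, so $\dot{\tilde q}_i=a_i\alpha/\rho_1>0$. Since $\tilde q_i$ is bounded, each component of $\{q_1>0\}$ has a finite left endpoint, at which $\tilde q_i\ge0$. Hence $\tilde q_i\ge0$ everywhere.

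If $\sum_{i\le j}s_i<\alpha$, then $q_1=\dots=q_j=0$. Thus Lemma 4.2 applies for every $j\ge2$. The description of the two sets above also gives $xs_i=ys_i$ for $i\ge2$, and
$$x^2=y^2+\frac{2\alpha}{\rho_1a_1}\dot q_1+\frac{\dot q_1^2}{a_1^2}\succeq y^2 .$$
We conclude that
$$x\sum_{i=2}^j(\rho_ix-s_i)\succeq0,\qquad 2\le j\le r. \tag{8}$$

**Step 2: the energy inequality.** Put $c_{r+1}=0$. Since $k_i\dot z_i=c_i(\rho_ix-s_i)$, summation by parts gives
$$-x\dot x=k_1x\dot z_1+\sum_{j=2}^r(c_j-c_{j+1})\;x\sum_{i=2}^j(\rho_ix-s_i).$$
By (1) and (8), the last sum is $\succeq0$. Moreover,
$$a_1x\dot z_1=\dot z_1^2+\mu_1\min(z_1,\alpha)\dot z_1\succeq\dot z_1^2 .$$
As $x\dot x$ is the derivative of a storage function, there is a storage function $V$ with
$$\dot z_1^2\le-\dot V. \tag{9}$$

**Step 3: complete solutions are constant.** Suppose first that $z_1$ is constant. Then $x=s_1/\rho_1$ is constant. If $z_1,\dots,z_{i-1}$ are constant, then $\dot z_i$ is a nonincreasing Lipschitz function of $z_i$ alone. So $\dot z_i$ has a fixed sign and $|\dot z_i|$ is nonincreasing in time. Boundedness as $t\to-\infty$ forces $\dot z_i=0$. By induction, $z\equiv z^*$.

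In general, (9) gives $\int_{\mathbb R}\dot z_1^2<\infty$. If $t_l\to\pm\infty$, a subsequence of the shifts $z(t_l+\cdot)$ converges locally uniformly to a complete solution with constant first coordinate, that is, to $z^*$. Hence $z(t)\to z^*$ at both ends, and $V$ has equal limits there. Integrating (9) now gives $\dot z_1\equiv0$, so $z\equiv z^*$.

**Step 4: part (ii).** We have $\sup_{z\in\Delta}\|\varphi_t(z)-z^*\|\to0$. Otherwise, shifting solutions by times tending to infinity and passing to a limit would give a complete solution other than $z^*$.

The point $z^*$ is interior to $\Delta$, and $f$ is continuous and piecewise affine. So there is a ball around $z^*$ on which $f(z^*+\theta e)=\theta f(z^*+e)$ for $0\le\theta\le1$. By uniform attraction and continuous dependence, there is $\delta_0>0$ such that solutions starting within $\delta_0$ of $z^*$ never leave this ball.

Choose $T$ with $\|\varphi_T(z)-z^*\|\le\delta_0/2$ on $\Delta$. Then
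$$\|\varphi_T(z)-z^*\|\le\tfrac12\|z-z^*\| \tag{10}$$
whenever $\|z-z^*\|\ge\delta_0$. Scaling the solutions that start at distance $\delta_0$ extends (10) to all of $\Delta$. Iterating (10) proves (ii).

**Step 5: parts (i) and (iii).** Let $e_n(t)=(\mathbb E\|z^{(n)}(t)-z^*\|^2)^{1/2}$. The Markov property, (5) and (10) give
$$e_n(t+T)\le\tfrac12e_n(t)+\sqrt{C_T/n}.$$
In stationarity this is (iii). For any initial law it yields $e_n(t)\le Ce^{-\gamma t}+C/\sqrt n$. Part (i) follows by using this bound and (ii) for large $t$, and (5) on bounded intervals.

**Step 6: part (iv).** If $\alpha(1+b)<\rho$, then $\sum_iz_i^*>\alpha$. By (iii) and Chebyshev's inequality, $\mathbb P(U>0)=O(1/n)$, so $\mathbb EU=O(1)$. If $\alpha(1+b)>\rho$, then $\sum_iz_i^*<\alpha$. Outside an event of probability $O(1/n)$, no batch waits and $W<\sum_ik_i$. Hence $\mathbb EW=O(1)$. In both cases (3) gives the claim.

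At critical load, $\sum_iz_i^*=\alpha$. Put $Y=\sqrt n(\sum_iz_i^{(n)}-\alpha)$. Then
$$U\le\sqrt n|Y|+r+1,\qquad U+W\ge\sqrt n|Y|-r-1 .$$
The first inequality and (iii) give the upper bound. By (2), the two terms of the first minimum in (3) differ by $O(1)$. For the lower bound it therefore suffices to show $\liminf_n\mathbb E|Y|>0$.

Apply the generator to $g(Y)$, where $g(u)=\sqrt{u^2+\varepsilon^2}$. The result has stationary mean zero. Since $|g'|\le1$ and $f(z^*)=0$, part (iii) bounds the mean absolute value of the first-order Taylor term by a constant independent of $\varepsilon$ and $n$. The Taylor remainders are nonnegative by convexity.

Type-1 arrivals occur at rate $\lambda p_1X$ and change $Y$ by $1/(k_1\sqrt n)$. Also, $g''\ge1/(12\varepsilon)$ on $[-2\varepsilon,2\varepsilon]$. For large $n$, the remainder due to these arrivals is thus at least $\lambda p_1x^*/(48k_1^2\varepsilon)$ on the event $\{|Y|\le\varepsilon,\ X\ge nx^*/2\}$. Since $X/n\to x^*$ in probability, $\limsup_n\mathbb P(|Y|\le\varepsilon)=O(\varepsilon)$. A small $\varepsilon$ completes the proof. ∎

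The theorem solves the optimization problem jointly over batch sizes and scheduling rules. Let $\mathcal K$ be a fixed finite set of batch-size vectors, and choose
$$k^*\in\arg\max_{k\in\mathcal K}\ \min\left(\frac1{1+\lambda\sum_ip_i/\mu_i(k_i)},\ \frac{\alpha}{\lambda\sum_ip_i/(k_i\mu_i(k_i))}\right).$$
Give top priority to any one type, and rank the others by decreasing job rate. By (3) and part (iv), the resulting throughput is within $O(\sqrt n)$ of the best over $\mathcal K$ and all non-anticipating rules. It is within $O(1)$ if $k^*$ is not critical.

## 5 The Case of Unordered Job Rates

We now show that (1) cannot be replaced by a weaker condition on types $2,\dots,r$.

**Theorem 5.1.**

*(i) Fix $r\ge3$, batch sizes $k_1,\dots,k_r$, and rates $\mu_2,\dots,\mu_r$ that violate (1). There are $\lambda,\mu_1,\alpha>0$ and positive probabilities $p_i$ for which (4) has a nonconstant periodic solution. The time average of $x$ along it is strictly less than $x^*$.*

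*(ii) Let $r=3$ and $k_1=k_2=k_3=k$, for any $k\ge1$. The remaining parameters can be chosen so that $\limsup_n\Theta^{(n)}/n<\lambda x^*$. In particular, the stationary distributions do not converge to $\delta_{z^*}$.*

Thus, for given batch sizes and $\mu_2,\dots,\mu_r$, global attraction holds for all values of the remaining parameters *if and only if* (1) holds.

In the construction, type 1 is slow and nearly fills the servers. While it fills them completely, the other types accumulate. Once it frees some capacity, they are released in priority order. If a faster type is released after a slower one, the whole backlog can drain before type 1 has regained the servers. The released clients then overload the station with type-1 jobs, and the cycle repeats.

### 5.1 The Construction

Take numbers $\ell_2,\dots,\ell_{r-1}>0$ and $\ell_r\ge0$, a small $\delta>0$ and a large $M$. Set
$$\lambda=1,\quad p_1=\tfrac12,\quad \alpha=\frac1{2k_1},\quad \mu_1=\tfrac12-\delta,\quad c_i=M/\ell_i\ \ (i\ge2).$$
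If $\ell_r=0$, we let $c_r$ be any number that is at least $M^2$. With $P_i=2(p_2+\dots+p_i)$, so that $P_1=0$ and $P_r=1$, assume
$$\Gamma:=\sum_{i=2}^{r-1}(\ell_i-\ell_{i+1})P_i(1-P_i)>0. \tag{11}$$
As $M\to\infty$, we have $\alpha/\rho\to\mu_1$ and $1/(1+b)\to2\mu_1/(1+2\mu_1)>\mu_1$. Hence $x^*=\alpha/\rho$ for large $M$.

Write $w_i=k_iz_i$, $w=\sum_{i\ge2}w_i$, $v=x-\mu_1$ and $I=\alpha-\sum_is_i$. Equation (4) becomes
$$\dot z_1=\alpha v+\mu_1(\alpha-z_1)^+,\qquad \dot w_i=p_ix-c_is_i,\qquad v=\delta+k_1(\alpha-z_1)-w. \tag{12}$$
In the region $z_1\ge\alpha$ it reduces to
$$\dot z_1=\alpha v,\qquad\dot v=-v-\mu_1/2,\qquad\dot w_i=p_ix\quad(i\ge2).$$
Let $\psi_t$ be this affine flow, which does not depend on $M$.

When an orbit of $\psi$ comes down to $z_1=\alpha$, we record at that moment
$$v_i=v+w_2+\dots+w_i\quad(1\le i\le r),\qquad G=\sum_{i=2}^r\ell_i(v_{i-1}^2-v_i^2).$$
Note that $v_1=v$ and $v_r=\delta$.

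Start $\psi$ at $\zeta^0=(\alpha,0,\dots,0)$. For $t=O(\delta)$,
$$v=\delta-\mu_1t/2+O(\delta^2),\qquad z_1-\alpha=\alpha(\delta t-\mu_1t^2/4)+O(\delta^3). \tag{13}$$
The orbit therefore returns to $z_1=\alpha$ with $v=-\delta+O(\delta^2)$. At that time $w_2,\dots,w_r$ are proportional to $p_2,\dots,p_r$ and sum to $\delta-v$. Hence $v_i=(2P_i-1)\delta+O(\delta^2)$, and summation by parts gives $G=4\Gamma\delta^2+O(\delta^3)$. Fix $\delta$ so small that $v_1<0$ and $G>0$.

Choose $t_1>0$ such that $v>0$ on $[0,t_1]$ along this orbit, and put $\zeta^1=\psi_{t_1}(\zeta^0)$. Let $H$ be a closed ball centered at $\zeta^1$, contained in $\{z_1>\alpha\}$ and in the interior of $\Delta$. Since the return is transversal, we can take $H$ so small that the following holds. From every $z\in H$, the flow $\psi$ first reaches $z_1=\alpha$ at a time $t_0(z)$ continuous in $z$, and at that time $v<0$, all $w_i>0$, and $G>0$.

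Put $T(z)=t_0(z)+t_1$ and $\bar T=\max_HT$. None of these objects depends on $M$. The next lemma, proved in Section A.2, says that paths from $H$ return to $H$ even under small perturbations.

**Lemma 5.2.** *There are $\kappa,M_0>0$ with the following property. Let $M\ge M_0$ and, if $\ell_r=0$, let $c_r\ge M^2$ be arbitrary. Let $z(\cdot)$ be a right-continuous path in $\Delta$ with $z(0)\in H$ and*
$$\sup_{t\le\bar T}\Big\|z(t)-z(0)-\int_0^tf(z(u))\,du\Big\|\le\frac1M. \tag{14}$$
*Then, with $T=T(z(0))$, we have $z(T)\in H$ and $\int_0^TI\,dt\ge\kappa/M$.*

### 5.2 Periodic Solutions

*Proof of Theorem 5.1(i).* Multiplying $\lambda$ and all $\mu_i$ by a common factor only rescales time. We may therefore replace the given job rates by $M$ times their values. This is the construction above, with $\ell_i$ the reciprocal of the given $c_i$.

By assumption, $\ell_j>\ell_{j+1}$ for some $j\ge2$. Take $p_j$ and $p_{j+1}$ close to $1/4$, and the other $p_i$ with $i\ge2$ small and positive. Then $\Gamma$ is close to $(\ell_j-\ell_{j+1})/4$, so (11) holds.

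For large $M$, Lemma 5.2 shows that the continuous map $z\mapsto\varphi_{T(z)}(z)$ sends $H$ into itself. Brouwer's theorem gives a periodic solution. It is nonconstant because $\dot w_2>0$ on $H$. Averaging (4) over $[0,T(z)]$ gives $\rho\bar x=\alpha-\bar I<\alpha=\rho x^*$, where bars denote time averages. ∎

**Remark.** Equal batch sizes with $r=3$ and $\mu_2<\mu_3$ give a counterexample to the theorem in Appendix A.3 of [1]. The argument there shows that solutions enter the region $\sum_{i<r}z_i<\alpha$, but not that they stay in it. Our solution leaves this region in every cycle.

The ODE printed in that appendix has $\mu_1z_1$ in place of $\mu_1\min(z_1,\alpha)$, and the counterexample covers that version too. The change affects only the region $z_1>\alpha$, where the field remains affine and independent of $M$. Along the arc (13) it is $O(\delta^2)$, so (13) and the proof of Lemma 5.2 remain valid.

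### 5.3 Loss of Stationary Throughput

*Proof of Theorem 5.1(ii).* Take $p_2=p_3=1/4$, $\ell_2=1$ and $\ell_3=0$, so that $\Gamma=1/4$. We fix a large $M=k\mu_2$, then choose $\mu_3$, and finally let $n\to\infty$. We show that the chain enters the cycle much more easily than it leaves it. Let $H'$ be the ball concentric with $H$ of half its radius.

**Step 1: for large $M$, solutions starting with $z_1+z_2+z_3\le\alpha$ reach $H'$ in bounded time.** Let
$$R=\{0\le\alpha-z_1\le2\varepsilon,\ z_2+z_3\le2\varepsilon\}.$$
By (12), we always have $\dot w\le1/2$, and $\dot z_1\ge\alpha\delta/2$ while $z_1\le\alpha$ and $w\le\delta/2$. For small $\varepsilon$, a solution from $R$ thus reaches $z_1=\alpha$ within time $4\varepsilon/(\alpha\delta)$, at distance $O(\varepsilon)$ from $\zeta^0$. It then follows $\psi$ into $H'$. Fix such an $\varepsilon\le\delta/(2k)$, independently of $M$ and $\mu_3$.

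Now start with $z_1+z_2+z_3\le\alpha$. If $\alpha-z_1\le2\varepsilon$, we are in $R$. Otherwise, since $\dot z_1\le1$, it takes at least time $\varepsilon$ for $\alpha-z_1$ to fall to $\varepsilon$. Until then,
$$\dot z_2+\dot z_3\le1-\mu_2\min(z_2+z_3,\varepsilon).$$
Fix $M\ge M_0$ so large that $\mu_2\varepsilon\ge1+1/\varepsilon$ and $x^*=\alpha/\rho$. Then $z_2+z_3\le\varepsilon$ from time $\varepsilon$ until $\alpha-z_1$ falls to $\varepsilon$. During this interval $\dot z_1\ge\alpha\delta/2$, so the solution reaches $R$ in bounded time.

**Step 2: entering $H$.** Put $D=\mu_3^{-1/3}$, with $\mu_3$ large. From an arbitrary state we lead the chain to $H$ in three stages.

(a) While $z_1+z_2>\alpha$, the bounded function
$$z_1/\mu_1+z_2/\mu_2-(\rho_1+\rho_2)z_3/a_3$$
has derivative $-\alpha$ along (4). So the ODE reaches $z_1+z_2\le\alpha$ in bounded time. By (5), for large $n$ the chain has $z_1+z_2\le\alpha+D$ at that time with probability at least $1/2$.

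(b) While $z_1+z_2>\alpha-D$, at least $\alpha n/2$ servers work on types 1 and 2, and the total jump rate is at most $2\mu_3n$. The next jump is therefore a completion of type 1 or 2 with probability at least $\alpha\mu_1/(4\mu_3)$. At most $3Dn$ consecutive such jumps bring $z_1+z_2$ to $\alpha-D$ or below. Given these jumps, their expected duration is at most $6D/(\alpha\mu_1)\le1/2$. They thus finish within time 1 with conditional probability at least $1/2$.

(c) A solution starting with $z_1+z_2\le\alpha-D$ has $z_1+z_2\le\alpha-D/2$ up to time $D/2$. During this time $\dot z_3\le1-\mu_3\min(z_3,D/2)$. Since $\mu_3D^2$ is large, $z_3\le D/2$ at time $D/2$, and Step 1 applies. By (5), the chain reaches $H$ in bounded time with probability at least $1/2$.

From every state, the chain therefore hits $H$ within a time independent of $n$ with probability at least $e^{-\beta n}/8$, where
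$$\beta=3\mu_3^{-1/3}\log\frac{4\mu_3}{\alpha\mu_1}.$$
The expected hitting time of $H$ is $O(e^{\beta n})$, uniformly in the initial state. Note that $\beta\to0$ as $\mu_3\to\infty$.

**Step 3: leaving the cycle.** Represent the arrivals and batch completions of the three types by six unit-rate Poisson processes, each run at its integrated transition rate. Consider the event that all six stay within $n/(12M)$ of their means on $[0,(\bar T+4)n]$. By the exponential maximal inequality, it fails with probability at most $12e^{-\theta n}$. Here $\theta>0$ depends on $M$ and $\bar T$, but *not on $\mu_3$*.

On this event, at most $(\bar T+1)n$ jobs of each type arrive by time $\bar T$. Hence at most $(\bar T+2)n$ batches of each type depart, and none of the six clocks reaches $(\bar T+4)n$. The martingale part of $z^{(n)}$ then has norm at most $1/(2M)$ on $[0,\bar T]$. The drift differs from $f$ by $O(\mu_3/n)$, so (14) holds for large $n$.

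**Step 4: the long-run average.** Fix $\mu_3$ so large that $\beta<\theta$. Define a round as follows: start at a state $z\in H$, run for time $T(z)$, and then wait, if necessary, until the chain is in $H$.

By Lemma 5.2 and Steps 2–3, for large $n$ a round has expected length at most $\bar T+O(e^{(\beta-\theta)n})\le\bar T+1$. Since $U/n=I+O(1/n)$, the expected integral of $U/n$ over a round is at least $\kappa/(2M)$. Both bounds are uniform in $z$.

The starting states of successive rounds form a finite Markov chain. The ergodic theorem therefore gives, in stationarity,
$$\mathbb EU\ge\frac{\kappa n}{2M(\bar T+1)} .$$
By (2), $\Theta^{(n)}=\lambda(m-\mathbb EU)/\rho$. Since $x^*=\alpha/\rho$, the claim follows. ∎

## 6 Conclusion

The closed-form throughput of [1] extends to any number of job types and any batch sizes when the types below the top one are ranked by job rate. Its error is then bounded, except at critical load, where it has order $\sqrt n$. For every ranking that violates this condition, there are parameters under which the mean-field model oscillates and wastes capacity.

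Our counterexamples use widely separated service rates, and we have not tried to maximize the loss. We do not classify individual parameter choices that violate (1), and we do not treat several service stages.

## A Appendix

### A.1 Proof of Lemma 4.2

For $i\le j$, define the storage functions
$$h_i=F_{\mu_i}\tilde q_i\ge0,\qquad u_i=\tilde q_i-h_i=\dot h_i/\mu_i,\qquad\sigma_i=s_i+u_i ,$$
and put $u=\sum_{i\le j}u_i$. Note that $u_1=0$.

The hypothesis gives $\dot\sigma_i=a_iy-\mu_i\sigma_i$. Thus $\sigma_i=\rho_iF_{\mu_i}y$, which is the occupancy that type $i$ would have with infinitely many servers. Consequently,
$$y(\rho_iy-s_i)=\frac{\sigma_i\dot\sigma_i}{a_i}+\frac{\dot\sigma_i^2}{a_i\mu_i}+yu_i\succeq yu_i .$$
It remains to prove $yu\succeq0$. We do so by solving
$$\sum_{i\le j}\rho_iF_{\mu_i}y=\alpha-I+u \tag{15}$$
for $y$.

The convolution on the left of (15) has Laplace transform $A(\theta)=\sum_{i\le j}a_i/(\theta+\mu_i)$. Between consecutive distinct poles, $A$ decreases from $+\infty$ to $-\infty$. Counting degrees shows that this accounts for all its zeros. They are therefore simple, of the form $-\nu_l<0$, and satisfy $A'(-\nu_l)<0$.

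It follows that $1/(\theta A(\theta))$ has positive residues at $0$ and at each $-\nu_l$, and a positive limit at infinity. Its partial fraction expansion gives
$$\frac1{A(\theta)}=\beta_0+\beta_\infty\theta+\sum_l\beta_l\frac{\theta}{\theta+\nu_l},$$
with all coefficients positive. (This is the classical Foster form of an RC admittance.) Let
$$\mathsf M=\beta_0\,\mathrm{Id}+\beta_\infty\frac d{dt}+\sum_l\beta_l(\mathrm{Id}-F_{\nu_l}).$$
Applying $\mathsf M$ to the left side of (15) gives the convolution of $y$ with a finite signed measure whose Laplace transform is $1$. Hence $y=\mathsf M(\alpha-I+u)$.

It now suffices to show that $u\,\mathsf K\alpha$, $u\,\mathsf Ku$ and $-u_i\,\mathsf KI$ are all $\succeq0$ when $\mathsf K$ is $\mathrm{Id}$, $d/dt$ or $\mathrm{Id}-F_\nu$.

The first expression is a constant multiple of $u=\sum_i\dot h_i/\mu_i$, which is the derivative of a storage function. The second equals, respectively,
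$$u^2,\qquad\frac d{dt}\frac{u^2}2,\qquad(u-F_\nu u)^2+\frac d{dt}\frac{(F_\nu u)^2}{2\nu}.$$

For the third, note that $I$ vanishes on the open set $\{\tilde q_i>0\}$, so $I\tilde q_i=\dot I\tilde q_i=0$. Put $\phi=F_\nu I\ge0$. Using $\dot h_i=\mu_i(\tilde q_i-h_i)$ and $\dot\phi=\nu(I-\phi)$, we find
$$\begin{aligned}
-u_iI&=Ih_i,\\
-u_i\dot I&=\mu_iIh_i+\frac d{dt}(Ih_i),\\
-u_i(I-\phi)&=\frac1{\mu_i+\nu}\Big(\mu_iIh_i+\nu\phi\tilde q_i+\frac d{dt}(\phi h_i)\Big).
\end{aligned}$$
Each right side is a nonnegative function plus the derivative of a storage function. ∎

### A.2 Proof of Lemma 5.2

Let $\kappa=\min_HG/(4\delta)$. It suffices to show that every sequence of paths as in the lemma, with $M\to\infty$, has a subsequence along which $z(T)\to\zeta^1$ and $\liminf M\int_0^TI\,dt\ge2\kappa$. We may assume that $z(0)$ converges in $H$. Below, $v_i$ and $G$ refer to its limit. Note that $M/c_i\to\ell_i$ for all $i\ge2$.

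**Before the release.** Put $t^-=t_0(z(0))-M^{-3/4}$. By transversality, the orbit $\psi_t(z(0))$ has $z_1-\alpha$ at least a constant times $M^{-3/4}$ on $[0,t^-]$. By (14) and Gronwall's inequality, the path is within $O(1/M)$ of this orbit up to and including its first exit time from $\{z_1>\alpha\}$. It therefore does not exit by time $t^-$.

**The release.** Use the variables $\tau=\sqrt M(t-t^-)$ and $J=\sqrt M(\alpha-z_1)$. Then $J(0)\to0$. Since $|f_1|\le1$, $J$ is bounded on bounded $\tau$-intervals. Uniformly on such intervals, (12) and (14) give
$$\begin{gathered}
J(\tau)=-\alpha\int_0^\tau v+o(1),\qquad v=\delta-w+o(1),\\
w_i(\tau)=w_i(0)-\frac{c_i}M\int_0^\tau\sqrt M\,s_i+o(1)\qquad(i\ge2).
\end{gathered} \tag{16}$$
By Helly's selection theorem, along a subsequence each $w_i$ converges pointwise to a nonincreasing function. Then $J$ converges locally uniformly. We keep the same letters for the limits, which satisfy $J'=-\alpha v$ and $v=\delta-w$. If $\ell_i>0$, the limit $w_i$ is continuous, because $\sqrt Ms_i\le J^+$.

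Suppose that the limit of $w_2+\dots+w_j$ is positive at $\tau$. For large $M$, types $2,\dots,j$ then use all the capacity left by type 1 throughout $[0,\tau]$. Hence, in the limit, $\sum_{i=2}^j\ell_iw_i$ has derivative $-J^+$ on this interval, and $w_i$ is constant there for $i>j$.

The types are therefore emptied in the order $2,\dots,r$. While type $i$ is being emptied, $v$ moves from $v_{i-1}$ towards $v_i$ and $\ell_iv'=J^+$.

Since $J(0)=0$ and $v_1<0$, the function $J$ becomes positive. As long as it stays positive, $J^2+\alpha\ell_iv^2$ is constant during stage $i$. Writing $\ell(\xi)=\ell_i$ on $(v_{i-1},v_i)$, we get
$$J^2=-2\alpha\int_{v_1}^v\ell(\xi)\,\xi\,d\xi .$$
The right side is positive just above $v_1$, nondecreasing for $v<0$, and nonincreasing for $v>0$. At $v=\delta$ it equals $\alpha G>0$.

Thus $J$ stays away from zero after the start, and every stage ends in finite time. If $\ell_r=0$, the last stage takes no time, since $\ell_rw_r$ cannot have derivative $-J<0$ on an interval. All of types $2,\dots,r$ have therefore been emptied at a finite time $\tau_e$, where $J^2=\alpha G$.

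After $\tau_e$ we have $w=0$ and $J'=-\alpha\delta$. So $J$ reaches zero at a finite time $\tau_0$, and $\int_{\tau_e}^{\tau_0}J=G/(2\delta)$. By (16), $\int\sqrt Ms_i\to0$ on compact subintervals of $(\tau_e,\tau_0)$ for $i\ge2$. Before passing to the limit, $\sqrt MI=J^+-\sum_{i\ge2}\sqrt Ms_i$. Hence
$$\liminf M\int_0^TI\,dt\ge\frac G{2\delta}\ge2\kappa .$$

**After the release.** At $\tau=\tau_0+1$ the state tends to $\zeta^0$, and $z_1-\alpha\sim\alpha\delta/\sqrt M$. The time remaining until $T$ is $t_1+o(1)$. The orbit of $\psi$ from this state has $v>0$ throughout that time, so its value of $z_1-\alpha$ stays at least of order $M^{-1/2}$. As in the first part, the path follows this orbit within $O(1/M)$. Therefore $z(T)\to\psi_{t_1}(\zeta^0)=\zeta^1$. ∎

### A.3 Two Job Types with Non-preemptive Priority

Now suppose that service is never interrupted. A free server takes a waiting batch of type 1 if there is one, and otherwise a waiting batch of type 2. The chain $(N_1,N_2,S_1,S_2)$ has a unique stationary law, since the empty state is reachable from every state.

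**Theorem A.1.** *Let $r=2$ and $k_1=k_2=k$, with all other parameters arbitrary. Under non-preemptive priority, the stationary law of $z^{(n)}$ converges weakly to $\delta_{z^*}$, with $z^*$ as in (6). In particular, $\Theta^{(n)}/n\to\lambda x^*$.*

*Proof.* Run the stationary chain on all of $\mathbb R$. The processes $S_i/n$ and $(B_i-S_i)/n$ make jumps of size $O(1/n)$ at rate $O(n)$. They are therefore tight, and their limits $s_i,q_i$ are bounded and Lipschitz. The martingale terms vanish. With $x=1-k\sum_i(s_i+q_i)$ and $I=\alpha-s_1-s_2\ge0$, every limit almost surely satisfies
$$\dot s_i+\dot q_i=a_ix-\mu_is_i,\qquad Iq_i=0,\qquad\dot s_2=-\mu_2s_2\ \text{ on }\{q_1>0\}. \tag{17}$$
The last relation holds because no type-2 batch enters service while a type-1 batch waits.

It suffices to show that (17) forces $q_1\equiv0$. Then $s+q$ is a complete solution of (4), and it equals $z^*$ by Steps 1–3 in Section 4.

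Let $d=\mu_1s_1+\mu_2s_2$, so that $\dot x=kd-\lambda x$. Define $y$ and $\tilde q_2$ by (7). On $\{q_1>0\}$ we have $s_1+s_2=\alpha$, and hence
$$a_1y=d,\qquad\dot q_1=a_1x-d,\qquad\dot d=(\mu_1-\mu_2)\mu_2s_2,\qquad\dot{\tilde q}_2=a_2y. \tag{18}$$
On this set $d\ge\alpha\min(\mu_1,\mu_2)$. As in Step 1 of Section 4, it follows that the components of $\{q_1>0\}$ are bounded and that $\tilde q_2\ge0$. In particular, it is enough to prove $\dot q_1\le0$.

**Case 1: $\mu_1\ge\mu_2$.** Put $g=d-a_1x$. We claim that $\dot d\ge0$ on $\{g<0\}$.

- Where $q_1>0$, this follows from (18).
- Where $I>0$, we have $\dot d=\sum_i\mu_i(a_ix-\mu_is_i)\ge-\mu_1g$.
- Where $I=q_1=0$, we have $\dot d=(\mu_1-\mu_2)\dot s_1$ and $\dot s_1=a_1x-\mu_1s_1\ge-g$.

Also $\dot x=kg-\lambda p_2x\le kg$. Thus $\dot g\ge-a_1kg$ on $\{g<0\}$. A negative value of $g$ would force $g\to-\infty$ as $t\to-\infty$. Hence $g\ge0$, and (18) gives $\dot q_1\le0$.

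**Case 2: $\mu_1<\mu_2$.** Lemma 4.2 gives $y(\rho_2y-s_2)\succeq0$, and (7) gives $y(\rho_1y-s_1)\succeq0$. Adding these with weights $k\mu_2$ and $k\mu_1$ yields $\lambda y^2-kdy\succeq0$. Substituting $x=y+\dot q_1/a_1$ and using (18), we obtain
$$-x\dot x=(\lambda y^2-kdy)+\frac k{a_1}\Big(\frac2{p_1}-1\Big)d\,\dot q_1+\frac{\lambda}{a_1^2}\dot q_1^2 .$$
By (18), $q_1\dot d\le0$. The product rule then gives $d\,\dot q_1\succeq0$. Hence $\dot q_1^2\le-\dot V$ for a storage function $V$, and $\int_{\mathbb R}\dot q_1^2<\infty$.

Every limit of shifts of the path by times tending to $\pm\infty$ satisfies (17) and has constant $q_1$. That constant is zero, so the limit is the equilibrium. The path therefore tends to the same point at both ends, and $V$ has equal limits there. Integrating gives $\dot q_1\equiv0$. ∎
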